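# Lower Bounds for Fractional Score Matching at a Single Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

At a fixed noise level, Gaussian score matching is exponentially insensitive to the weights of distant modes. We ask how much better fractional denoising score matching, the objective of the Lévy-Itô Model, can be. For isotropic $\alpha$-stable noise with $1<\alpha<2$ and scale $\gamma$, we prove that a constant error in total variation between the noisy laws, at Wasserstein distance $R$, costs an excess loss of order at least $(\gamma/R)^{\alpha}$, up to logarithms. The bound is dimension-free and assumes nothing else about the data. When $d=1$ or $\lceil d/2\rceil\le(\alpha-1)/(2-\alpha)$, we obtain the optimal exponent $2\alpha-2$ for relative entropy within sets of radius $R$. It comes from a local logarithmic Sobolev inequality for the fractional score, whose constant is the same for all densities with Lipschitz logarithm. Examples limit further improvement. No noise density with a finite $r$-th moment, $1\le r\le2$, achieves an exponent below $2r-2$, and every noise density with i.i.d. coordinates is exponentially insensitive in high dimension.

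## 1 Introduction

The score $\nabla\log p$ is a local quantity. Reweighting two distant modes changes it only between them, where there is almost no data [2]. With Gaussian noise of scale $\gamma$ and modes at distance $R$, wrong weights can cost as little as $\exp(-cR^2/\gamma^2)$ in the loss. A diffusion model must then recover the weights from much higher noise levels.

Yoon, Park, Kim and Lim [1] introduced the Lévy-Itô Model (LIM), which uses isotropic $\alpha$-stable noise and learns a nonlocal *fractional score*. They report better mode proportions on imbalanced data. Their Theorem 4.3 identifies the minimizer of the denoising loss, but does not say how much a wrong distribution is penalized. Whether the objective is more sensitive to mode weights, and by how much, is therefore left open.

In this paper, we bound that penalty from below at a single noise level. For the ordinary score, such a bound is an isoperimetric property of the data, and its constant deteriorates as the valleys between modes deepen. For the fractional score, the valleys turn out not to matter.

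Our contributions are the following.

- In every dimension, we bound the excess loss from below by a polynomial in the total variation error and in the ratio of the noise scale to the Wasserstein distance, up to logarithms. The constant depends only on $\alpha$ (Theorem 4.1).
- For $d=1$ or $\lceil d/2\rceil\le(\alpha-1)/(2-\alpha)$, we prove a local fractional log-Sobolev inequality, uniform over densities with Lipschitz logarithm (Theorem 4.2). Its dependence on the radius is optimal (Proposition 5.2).
- We show what other noises can achieve. Noise with i.i.d. coordinates admits no dimension-free polynomial bound, however heavy its tails (Proposition 5.1). In the range of Theorem 4.2, stable noise has the best exponent among noise densities with all moments of order below $\alpha$ (Proposition 5.3).

## 2 Related works

The blindness of score matching to mixing proportions was described in [2], and Koehler, Heckett and Risteski [3] tied its statistical efficiency to isoperimetry. For data in a ball of radius $R$, Gaussian smoothing gives a dimension-free log-Sobolev constant that is exponential in $R^2/\gamma^2$ [4]. Remedies include adding a background density [5], tempering [6], and using a range of noise levels [7, 8, 9]. Stable noise is a scale mixture of Gaussians, a fact exploited for generation in [10]. The multi-level guarantees do not transfer directly, because the predictor is not told which scale was drawn and errors from different scales can cancel.

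For LIM, Popov et al. [11] derived samplers with exact marginals. Hammani and Boyer [12] proved Wasserstein bounds assuming score accuracy at every step, measured along the sampler. We ask instead what the training loss at one level determines.

The closest inequalities come from information theory. Johnson [13] wrote entropy dissipation under stable noise as an inner product of the fractional and ordinary scores. Toscani [14] introduced the relative fractional Fisher information $I_\alpha$. Using Cauchy–Schwarz, he proved $\mathrm{KL}(p\|q)\le C\,I_\alpha(p\|q)^{1/2}$ when $q$ is the stable law on the line and $p$ lies in its domain of normal attraction [15]. The first step in our proof of Theorem 4.1 follows their idea. Theorem 4.2 is local, unlike Toscani's inequality, but it is linear in $I_\alpha$ and its constant does not depend on $q$. Its proof replaces Cotlar's identity for the Hilbert transform [16] by an inequality, which we establish with the Mellin transform method of Córdoba, Córdoba and Fontelos [17].

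## 3 Background

### 3.1 Isotropic alpha-stable distributions

Throughout, $1<\alpha<2$. Let $Z\in\mathbb R^d$ have characteristic function $e^{-|\xi|^\alpha}$ and density $\varphi_d$. Then $Z$ has the law of $B_{A_1}$. Here $B$ is a Brownian motion with generator $\Delta$, and $(A_t)$ is an independent subordinator with $\mathbb Ee^{-uA_t}=e^{-tu^{\alpha/2}}$. Its Lévy measure $\Pi(ds)$ is a constant multiple of $s^{-1-\alpha/2}ds$.

We use two standard facts. The density $g$ of $A_1$, extended by zero, is smooth on $\mathbb R$, unimodal, and at most $Cs^{-1-\alpha/2}$ for $s>0$ [18]. Also, $\varphi_d(z)\asymp(1+|z|)^{-d-\alpha}$ [19]. The Gaussian mixture formula gives $\nabla\varphi_d(z)=-2\pi z\,\varphi_{d+2}(|z|)$, so every derivative of $\varphi_d$ is bounded by a constant times $\varphi_d$.

### 3.2 Fractional score and excess loss

The operator $\mathcal D=\nabla(-\Delta)^{(\alpha-2)/2}$ acts on bounded Lipschitz functions by

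$$\mathcal Df(x)=c_0\int\big(f(y)-f(x)\big)\frac{y-x}{|y-x|^{d+\alpha}}\,dy,\qquad c_0=c_0(d,\alpha)>0. \tag{1}$$

The fractional score of a positive density is $S_p=\mathcal Dp/p$, and $I_\alpha(p\|q)=\int p\,|S_p-S_q|^2$.

Given data laws $P,Q$ and $\gamma>0$, let $p,q$ be the densities of $Y=X+\gamma Z$ under $X\sim P$ and $X\sim Q$. The optimal noise predictor for $P$ is $\epsilon_P(y)=\mathbb E[Z\mid Y=y]$. The *excess loss* of using $Q$ in place of $P$ is

$$\mathcal L_\gamma(P\|Q)=\int p\,|\epsilon_P-\epsilon_Q|^2 .$$

We use the same definition for other noise laws. For stable noise, Theorem 4.4 of [1] gives $\mathcal D\varphi_d(z)=-z\varphi_d(z)/\alpha$. Hence

$$S_p=-\frac{\epsilon_P}{\alpha\gamma^{\alpha-1}},\qquad \mathcal L_\gamma(P\|Q)=\alpha^2\gamma^{2\alpha-2}I_\alpha(p\|q). \tag{2}$$

Thus $\mathcal L_\gamma/\alpha^2$ is the excess of the LIM objective [1, Eq. (13)] at the time $t$ where $\gamma(t)/a(t)=\gamma$.

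## 4 Lower Bounds at a Single Noise Level

### 4.1 A dimension-free bound

Our first main result requires no smoothness, convexity or mixture structure.

**Theorem 4.1** (Dimension-Free Lower Bound). *There is $c_\alpha>0$, depending only on $\alpha$, with the following property. Let $P\ne Q$ be laws on $\mathbb R^d$ with $W=W_1(P,Q)<\infty$. Put $\delta=\mathrm{TV}(p,q)$ and $\kappa=\delta^2(\gamma\delta/W)^\alpha$. Then*

$$\mathcal L_\gamma(P\|Q)\ \ge\ \int\min(p,q)\,|\epsilon_P-\epsilon_Q|^2\ \ge\ \frac{c_\alpha\,\kappa}{\log^5(e+1/\kappa)}. \tag{3}$$

See Appendix A for the proof. The bound also constrains networks that are not the predictor of any law. For every measurable $\hat\epsilon$, the sum $\int p|\hat\epsilon-\epsilon_P|^2+\int q|\hat\epsilon-\epsilon_Q|^2$ is at least half the middle term of (3). So one network cannot fit both laws much better than (3) allows.

**Corollary 4.1** (Learning from One Noise Level). *Let $\mathcal H$ be a finite class of laws supported in a ball of radius $R\ge\gamma$. Let $P\in\mathcal H$ and $\delta,\zeta\in(0,1)$. Given $n$ independent pairs $(X_i,Z_i)$ with $X_i\sim P$, let $\hat Q\in\mathcal H$ minimize $\sum_i|\epsilon_Q(X_i+\gamma Z_i)-Z_i|^2$. Then $\mathrm{TV}(p,\hat q)\le\delta$ with probability at least $1-\zeta$, provided that*

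$$n\ge C_\alpha\Big(\frac R{\gamma\delta}\Big)^{2+\alpha}\log^5\Big(\frac{2R}{\gamma\delta}\Big)\log\frac{|\mathcal H|}\zeta .$$

### 4.2 A universal fractional log-Sobolev inequality

We can remove the logarithm and reach the optimal exponent under the condition

$$d=1\qquad\text{or}\qquad\lceil d/2\rceil\le\frac{\alpha-1}{2-\alpha}. \tag{H}$$

For the values $\alpha=1.5$ and $\alpha=1.8$ used in [1], this allows $d\le2$ and $d\le8$, respectively. For a bounded Borel set $B$ of positive measure, define

$$\mathrm{KL}_B(p\|q)=\int_Bp\,\log\frac{p/p(B)}{q/q(B)} .$$

This is $p(B)$ times the relative entropy of the laws conditioned on $B$. It detects wrong proportions between any modes inside $B$.

**Theorem 4.2** (Local Fractional Log-Sobolev Inequality). *Assume (H). There is $C=C(d,\alpha)$ such that, for all probability densities $p,q$ with Lipschitz logarithms and all disjoint sets $B_1,B_2,\dots$ as above, each contained in a ball of radius $R$,*

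$$\sum_i\mathrm{KL}_{B_i}(p\|q)\le C\,R^{2\alpha-2}\,I_\alpha(p\|q). \tag{4}$$

The constant does not depend on the Lipschitz constants, so $q$ may have any number of modes and arbitrarily deep valleys. If the $B_i$ partition $\mathbb R^d$ and $\bar p,\bar q$ are the vectors of cell probabilities, the chain rule turns (4) into

$$\mathrm{KL}(p\|q)\le \mathrm{KL}(\bar p\|\bar q)+CR^{2\alpha-2}I_\alpha(p\|q).$$

By Section 3.1, every stable-smoothed density has a Lipschitz logarithm. Combining (2) and (4) gives the next statement.

**Corollary 4.2.** *Assume (H). For all data laws $P,Q$, all $\gamma>0$ and every ball $B$ of radius $R$,*

$$\mathcal L_\gamma(P\|Q)\ge c(d,\alpha)\,(\gamma/R)^{2\alpha-2}\,\mathrm{KL}_B(p\|q).$$

The constant is universal because (4) reduces to a pointwise inequality in which no density appears. For bounded Lipschitz $f$, put

$$\mathcal B_f(x)=c_0\int\big(f(y)-f(x)\big)\frac{(y-x)\cdot\mathcal Df(y)}{|y-x|^{d+\alpha}}\,dy. \tag{5}$$

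For smooth $f$ this is $\mathcal D\cdot(f\mathcal Df)-f\,\mathcal D\cdot\mathcal Df$. Fix $\chi\in C_c^\infty(\{2<|y|<3\})$ with $\int\chi=1$, and let $\bar f(z)=\int\chi(y-z)f(y)\,dy$.

**Theorem 4.3** (Pointwise Inequality). *Assume (H). There is $\eta=\eta(d,\alpha)>0$ such that every real bounded Lipschitz $f$ satisfies*

$$\mathcal B_f(x)\ge\eta\Big(|\mathcal Df(x)|^2+|f(x)-\bar f(z)|^2\Big)\qquad\text{whenever }|x-z|\le1 .$$

The two excluded endpoints explain this result. At $\alpha=2$ we have $\mathcal B_f=|\nabla f|^2$, and the second term is absent. At $\alpha=d=1$, Cotlar's identity gives $\mathcal B_f=\frac12(|\mathcal Df|^2+f^2)$ for Schwartz $f$. Theorems 4.2 and 4.3 are proved in Appendix B.

## 5 Examples

The proofs for this section are in Appendix C.

### 5.1 Mode estimation

Heavy tails alone do not give Theorem 4.1. Consider two imbalanced laws with opposite proportions:

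$$P=\tfrac14\delta_0+\tfrac34\delta_v,\qquad Q=\tfrac34\delta_0+\tfrac14\delta_v,\qquad v=\gamma(1,\dots,1)\in\mathbb R^d .$$

The modes are at distance $R=\gamma\sqrt d$.

**Proposition 5.1.** *Suppose the noise has i.i.d. coordinates with a fixed density. There is $b<1$, depending only on that density, such that*

$$\mathrm{TV}(p,q)\ge\tfrac12(1-b^d),\qquad \mathcal L_\gamma(P\|Q)\le d\,b^{d}.$$

*With isotropic $\alpha$-stable noise, the same pair has $\mathcal L_\gamma(P\|Q)\ge c_\alpha d^{1-\alpha/2}$.*

The first statement covers Gaussian, coordinatewise gamma, generalized Gaussian and coordinatewise stable noise. The dependence between coordinates, which [1] chose for its noise, thus makes an exponential difference.

### 5.2 Optimality of the exponent

Call $(P,Q)$ *$(R,c)$-separated* if $W_1(P,Q)\le R$, $\mathrm{TV}(p,q)\ge c$, and $\mathrm{KL}_B(p\|q)\ge c$ for the centered ball $B$ of radius $R$.

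**Proposition 5.2.** *For isotropic $\alpha$-stable noise there is $c(d,\alpha)>0$ such that, for every $R>\gamma$, some $(R,c)$-separated pair has $\mathcal L_\gamma(P\|Q)=(\gamma/R)^{2\alpha-2}$.*

Hence Corollary 4.2 is sharp up to its constant, and the exponent $\alpha$ in Theorem 4.1 cannot be replaced by anything below $2\alpha-2$.

### 5.3 Other noise distributions

**Proposition 5.3.** *Let the noise $Z$ have any density on $\mathbb R^d$, with $\mathbb E|Z|^r<\infty$ for some $r\in[1,2]$. There are $c,C>0$, depending on $r$ and the law of $Z$, such that for all sufficiently large $R/\gamma$ some $(R,c)$-separated pair has*

$$\mathcal L_\gamma(P\|Q)\le C(\gamma/R)^{2r-2}.$$

Noise of finite variance therefore never achieves an exponent below $2$. Improving the exponent in Corollary 4.2 requires an infinite moment of some order below $\alpha$.

## 6 Limitation

We have not determined the optimal exponent in Theorem 4.1, which lies between $2\alpha-2$ and $\alpha$. We also do not know whether Theorem 4.2 holds without (H). Our results describe what the squared loss determines about the noisy law. They do not bound the error of a sampler run with an arbitrary network, and they do not cover the smooth $L_1$ loss used in the experiments of [1].

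## 7 Conclusion

At a single noise level, fractional score matching penalizes wrong mode weights polynomially in every dimension, where the Gaussian penalty can be exponentially small. Under (H), a log-Sobolev inequality with no isoperimetric hypothesis gives the exact exponent, and no noise with the same finite moments has a better one.

## Appendix A. The dimension-free bound

### A.1 Proof of Theorem 4.1

By scaling, take $\gamma=1$. In this appendix, $c$ and $C$ depend only on $\alpha$.

Let $\ell=\pm1$ be a uniform label, with $X\sim P$ if $\ell=1$ and $X\sim Q$ otherwise. Put $Y_a=X+B_a$, $A=A_1$, $Z=B_A$ and $Y=Y_A$. The function

$$f=\frac{p-q}{p+q}$$

satisfies $f(Y)=\mathbb E[\ell\mid Y]$ and $\mathbb E|f(Y)|=\delta$. By Section 3.1, all its derivatives are bounded. Those bounds depend on $d$, and we use them only to justify differentiation.

Define $\rho(a)=\mathbb E(\ell-f(Y_a))^2\in[0,4]$, a smooth function with bounded derivatives. Since $\mathbb E[\ell\mid Y_A,Y_{A+s}]=f(Y_A)$,

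$$\Phi(s):=\mathbb E\rho(A+s)-\mathbb E\rho(A)=\mathbb E\big(f(Y_{A+s})-f(Y_A)\big)^2\ge0. \tag{6}$$

In particular, $\Phi'(0)=2\,\mathbb E|\nabla f(Y)|^2$. We estimate the finite quantity

$$\mathcal E=\int_0^\infty\Phi(s)\,\Pi(ds).$$

**Step 1: comparison with the loss.** The generator of the subordinator gives $\mathcal E=\frac{d}{dt}\mathbb E\rho(A_t)|_{t=1}$. The pair $(\ell,Y_{A_t})$ has the law of $(\ell,X+t^{1/\alpha}Z)$, and $\mathbb E|Z|<\infty$. Therefore

$$\mathcal E=-\frac2\alpha\,\mathbb E\big[(\ell-f(Y))\,Z\cdot\nabla f(Y)\big].$$

Conditioning on the label gives $\mathbb E[(\ell-f(Y))Z\mid Y]=\frac12(1-f^2)(\epsilon_P-\epsilon_Q)$, evaluated at $Y$. Moreover,

$$\frac{p+q}2(1-f^2)^2\le\frac{2pq}{p+q}\le2\min(p,q).$$

Write $\mathcal M$ for the middle term of (3). Cauchy–Schwarz yields

$$\mathcal E^2\le\mathcal M\,\Phi'(0). \tag{7}$$

**Step 2: a lower bound on $\mathcal E$.** Let $A'_t$ be an independent copy of $A_t$ and put $Y'=Y_{A+A'_t}$. The density of $A'_t$ is

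$$g_t(s)=t^{-2/\alpha}g(t^{-2/\alpha}s)\le Ct\,s^{-1-\alpha/2}.$$

By (6), $\mathbb E(f(Y)-f(Y'))^2=\mathbb E\Phi(A'_t)\le Ct\mathcal E$. Replacing $f(Y')$ by the best predictor $\mathbb E[f(Y)\mid Y']=\mathbb E[\ell\mid Y']$ can only reduce the left side. Thus $\delta_t:=\mathbb E|\mathbb E[\ell\mid Y']|$ satisfies

$$\delta-\delta_t\le\sqrt{Ct\mathcal E}.$$

The number $\delta_t$ is the total variation distance between the two conditional laws of $Y'$. In every dimension,

$$\mathrm{TV}\big(N(x,2aI),N(x',2aI)\big)\le|x-x'|/\sqrt{4\pi a}.$$

Couple $P$ and $Q$ optimally and condition on $A'_t$. Since $g$ is bounded, $\mathbb EA^{-1/2}<\infty$, and we get $\delta_t\le C_1Wt^{-1/\alpha}$. Choosing $t=(2C_1W/\delta)^\alpha$ gives

$$\mathcal E\ge c\,\kappa. \tag{8}$$

**Step 3: an upper bound on $\Phi'(0)$.** By unimodality, $K=\|g'\|_{L^1}$ is finite. Since $g$ is the $n$-fold convolution of $g_{1/n}$,

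$$\|g^{(n)}\|_{L^1}\le\|g_{1/n}'\|_{L^1}^n=(Kn^{2/\alpha})^n\le(Kn^2)^n .$$

Up to an additive constant, $\Phi(s)=\int_0^\infty g(a-s)\rho(a)\,da$. Hence $|\Phi^{(n)}|\le4(Kn^2)^n$.

Fix $n\ge2$ and put $\tau=1/(e^2Kn)$. Let $T$ be the Taylor polynomial of $\Phi$ at zero of degree $n-1$. Using $n!\ge(n/e)^n$, we find $|\Phi-T|\le4e^{-n}$ on $[0,\tau]$.

On this interval, Markov's polynomial inequality states that $\|T'\|_\infty\le2n^2\tau^{-1}\|T\|_\infty$. It follows that $|T|\ge\|T\|_\infty/2$ on a subinterval of length $\tau/(4n^2)$, so $\|T\|_\infty\le8n^2\tau^{-1}\|T\|_{L^1}$. Since $\Phi\ge0$, we also have $\int_0^\tau\Phi\le C\tau^{1+\alpha/2}\mathcal E$. Consequently,

$$\Phi'(0)=T'(0)\le\frac{16n^4}{\tau^2}\Big(C\tau^{1+\alpha/2}\mathcal E+4\tau e^{-n}\Big)\le Cn^5(\mathcal E+e^{-n}). \tag{9}$$

By (8), we can choose $2\le n\le C\log(e+1/\kappa)$ with $e^{-n}\le\mathcal E$. Then (7) and (9) give $\mathcal E\le Cn^5\mathcal M$. Applying (8) once more proves (3). ∎

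### A.2 Proof of Corollary 4.1

Put $b=2R/\gamma$. For $Q\in\mathcal H$, the vector $\epsilon_Q(Y)-Z=(X-\mathbb E_Q[X\mid Y])/\gamma$ has norm at most $b$. Thus

$$U=|\epsilon_Q(Y)-Z|^2-|\epsilon_P(Y)-Z|^2$$

satisfies $|U|\le b^2$, $\mathbb EU=\mathcal L_\gamma(P\|Q)$ and $\mathbb EU^2\le4b^2\,\mathbb EU$. By Bernstein's inequality, its empirical mean is nonpositive with probability at most $\exp(-n\,\mathbb EU/(10b^2))$.

If $\mathrm{TV}(p,q)>\delta$, Theorem 4.1 with $W\le2R$ gives

$$\mathbb EU\ge c\,\delta^2(\gamma\delta/R)^\alpha\log^{-5}\big(2R/(\gamma\delta)\big).$$

A union bound over these $Q$ finishes the proof. ∎

## Appendix B. The log-Sobolev inequality

Assume (H), and write $\sigma=2-\alpha$ and $\beta=\alpha-1=1-\sigma$. Constants may now depend on $d$ and $\alpha$. The form $\mathcal B_f$ will be diagonalized by the multipliers

$$\mu_k(s)=2^{-\sigma}s\;\frac{\Gamma\big(\frac{k-s}2\big)\,\Gamma\big(\frac{k+d+s-\sigma}2\big)}{\Gamma\big(\frac{k-s+\sigma}2\big)\,\Gamma\big(\frac{k+d+s}2\big)},\qquad k=0,1,2,\dots$$

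### B.1 Positivity of the multipliers

**Lemma B.1.** *For all $k\ge0$ and real $\tau\ne0$, $\ \operatorname{Re}\mu_k(1+i\tau)\ge c(1+k+|\tau|)^{-4}$.*

*Proof.* By conjugation, take $\tau=2v>0$. Put

$$G(z)=\frac{\Gamma(z+\sigma/2)}{\Gamma(z)},\qquad a=\frac{k-1}2,\qquad\lambda=\frac{d-\sigma}2 .$$

At $s=1+2iv$, using $\Gamma(z+1)=z\Gamma(z)$ when $k=0$,

$$\mu_k=\frac{2^\beta(\frac12+iv)}{G(a-iv)\,G(a+1+\lambda+iv)}\quad(k\ge1),\qquad \mu_0=\frac{2^\beta(\frac\beta2+iv)}{G(\frac12-iv)\,G(\frac12+\lambda+iv)}. \tag{10}$$

By Stirling's formula, $G(z)/z=\Gamma(z+\sigma/2)/\Gamma(z+1)$ is bounded on $\operatorname{Re}z\ge0$. Therefore

$$|\mu_k|\ge\frac{c(1+v)}{(1+k+v)^2},\qquad|\mu_1|\ge\frac cv. \tag{11}$$

To control the arguments, set

$$j(t)=\frac v{t^2+v^2},\qquad h(t)=\operatorname{Im}\frac{\Gamma'}{\Gamma}(t+iv)=\sum_{n\ge0}j(t+n).$$

Both functions decrease on $[0,\infty)$. For $x\ge0$,

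$$\arg(x+iv)=\frac\pi2-\int_0^xj,\qquad\theta(x):=\arg G(x+iv)=\int_x^{x+\sigma/2}h .$$

In particular, $\theta(x)-\theta(x+1)=\int_x^{x+\sigma/2}j$. The nonnegative quantity $T(x)=\theta(x)-\theta(x+\lambda)$ has two expressions:

$$T(x)=\int_x^{x+\sigma/2}\big[h(t)-h(t+\lambda)\big]dt=\int_x^{x+\lambda}\big[h(t)-h(t+\sigma/2)\big]dt .$$

We claim that

$$T(x)\le\tfrac\beta2\,j(x). \tag{12}$$

Indeed, $h(t)-h(t+u)\le\lceil u\rceil j(t)$ for $t,u\ge0$. If $d=1$, then $\lambda=\beta/2$ and the second expression gives (12). Otherwise the first gives $T(x)\le\frac\sigma2\lceil d/2\rceil j(x)$, and (H) gives (12).

Write $\arg\mu_k=\pi/2-\Delta_k$. From (10),

$$\Delta_0=\int_0^{\beta/2}j-T(\tfrac12),\qquad\Delta_k=\int_0^{1/2}j-\int_a^{a+\sigma/2}j-T(a+1)\quad(k\ge1).$$

All these numbers are less than $\pi/2$. Note that

$$j(t)-j(\tfrac12)=j(t)\,\frac{1-4t^2}{1+4v^2}.$$

For $k\ge2$ we have $a\ge\frac12$, so $\int_a^{a+\sigma/2}j\le\int_{\beta/2}^{1/2}j$. Together with (12), this gives

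$$\Delta_k\ge\int_0^{\beta/2}\big[j(t)-j(\tfrac12)\big]dt\ge\frac c{(1+v)^3}\qquad(k\ne1).$$

For $k=1$ we have $a=0$, and

$$\Delta_1\ge\int_{\sigma/2}^{1/2}\big[j(t)-j(\tfrac12)\big]dt\ge\frac{cv}{(1+v)^4}.$$

Finally, $\operatorname{Re}\mu_k=|\mu_k|\sin\Delta_k\ge\frac2\pi|\mu_k|\Delta_k$. Now apply (11). ∎

### B.2 Proof of Theorem 4.3

A bounded Lipschitz function is a pointwise limit of $C_c^\infty$ functions with uniformly bounded supremum norms and Lipschitz constants. By dominated convergence in (1) and (5), we may assume $f\in C_c^\infty$. By translation, we may take $x=0$.

Put $F=f-f(0)$ and $u=(-\Delta)^{-\sigma/2}f$, so that $\mathcal Df=\nabla u$. Let $U(y)=y\cdot\nabla u(y)$. Both $F$ and $U$ are $O(\min(|y|,1))$, and

$$\mathcal B_f(0)=c_0\int F(y)\,U(y)\,|y|^{-d-\alpha}dy .$$

Let $H$ run over a real orthonormal basis of spherical harmonics, with degrees $k=k(H)$. For $d=1$ these are the even and odd functions on $\{\pm1\}$. Define the Mellin coefficients

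$$\widetilde F_H(s)=\int F(y)\,H(y/|y|)\,|y|^{-d-s}dy,\qquad0<\operatorname{Re}s<1,$$

and likewise for other functions. Each $\widetilde F_H$ is analytic. It decays rapidly on vertical lines, locally uniformly in $\operatorname{Re}s$, by repeated radial integration by parts.

**Step 1: diagonalization.** Bochner's formula [20, Ch. IV, Thm. 4.1], continued analytically to $0<\operatorname{Re}s<1$, reads

$$\int(e^{i\xi\cdot y}-1)\frac{H(y/|y|)}{|y|^{d+s}}\,dy=i^k\pi^{d/2}\,b_k(s)\,|\xi|^sH(\xi/|\xi|),\qquad b_k(s)=\frac{2^{-s}\,\Gamma(\frac{k-s}2)}{\Gamma(\frac{k+d+s}2)} .$$

Let $\sigma<\operatorname{Re}s<1$. Since $\sigma<d$, the function $\hat u=|\xi|^{-\sigma}\hat f$ is integrable and rapidly decaying. Insert the Fourier inversion formula for $u-u(0)$ at exponent $s$, and for $F$ at exponent $s-\sigma$. Both lead to the same integral $\int\hat f(\xi)|\xi|^{s-\sigma}H(\xi/|\xi|)\,d\xi$, multiplied by $b_k(s)$ and $b_k(s-\sigma)$ respectively. Applying $y\cdot\nabla$ multiplies a Mellin coefficient by $s$. Hence

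$$\widetilde U_H(s)=\frac{s\,b_k(s)}{b_k(s-\sigma)}\,\widetilde F_H(s-\sigma)=\mu_k(s)\,\widetilde F_H(s-\sigma).$$

For small $\varepsilon>0$, the functions $r^{-\beta-\varepsilon}F(r\omega)$ and $r^{-1+\varepsilon}U(r\omega)$ lie in $L^2(r^{-1}dr\,d\omega)$. Their inner product is $\mathcal B_f(0)/c_0$. By Plancherel's theorem in $\log r$, the contribution of $H$ to this inner product is

$$\frac1{2\pi}\int\mu_k(1-\varepsilon+i\tau)\,\widetilde F_H(\beta-\varepsilon+i\tau)\,\overline{\widetilde F_H(\beta+\varepsilon+i\tau)}\,d\tau .$$

This contribution is real and independent of $\varepsilon$. We let $\varepsilon\downarrow0$ for each $H$ separately.

The multipliers grow at most polynomially in $\tau$. Their only pole on $\operatorname{Re}s=1$ occurs for $k=1$ at $s=1$, with principal part

$$\frac{a_1}{1-s},\qquad a_1=\frac{2^{\beta}\,\Gamma(\frac{d+\alpha}2)}{\Gamma(\frac\sigma2)\,\Gamma(\frac{d+2}2)}>0 .$$

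As tempered distributions, $(\varepsilon-i\tau)^{-1}\to\pi\delta_0+i\,\mathrm{p.v.}\,\tau^{-1}$. Taking real parts and summing over $H$ gives

$$\frac{\mathcal B_f(0)}{c_0}=\frac{a_1}2\sum_{k(H)=1}|\widetilde F_H(\beta)|^2+\frac1{2\pi}\sum_H\int\operatorname{Re}\mu_k(1+i\tau)\,|\widetilde F_H(\beta+i\tau)|^2d\tau. \tag{13}$$

**Step 2: identifying the two terms.** By (1), $\mathcal Df(0)=c_0\int F(y)\frac y{|y|}|y|^{-d-\beta}dy$. The first term of (13) is therefore a positive constant times $|\mathcal Df(0)|^2$.

View $r^{-\beta}F(r\omega)$ as a function of $(\log r,\omega)$ on the cylinder $\mathbb R\times S^{d-1}$. By Lemma B.1, the second term is at least $c\|r^{-\beta}F\|_{-2}^2$, where $\|\cdot\|_n$ is the $L^2$ Sobolev norm of order $n$ on the cylinder.

For $|z|\le1$, the function $\chi(\cdot-z)$ is supported in $\{1\le r\le4\}$, with derivatives bounded uniformly in $z$. Thus

$$|\bar f(z)-f(0)|=\Big|\int\chi(y-z)F(y)\,dy\Big|\le\|r^{-\beta}F\|_{-2}\,\|r^{d+\beta}\chi(\cdot-z)\|_{2}\le C\|r^{-\beta}F\|_{-2}.$$

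Substituting both estimates in (13) proves the theorem. ∎

### B.3 Proof of Theorem 4.2

Replacing $p,q$ by $R^dp(R\,\cdot),R^dq(R\,\cdot)$ multiplies $I_\alpha$ by $R^{2\alpha-2}$. So take $R=1$, and let $z_i$ be the center of a unit ball containing $B_i$. A probability density with Lipschitz logarithm is bounded and Lipschitz, so (1) applies to $p$ and $q$.

For $0<t<1$, define

$$m_t=(1-t)q+tp,\qquad f_t=\frac{p-q}{m_t},\qquad E_t=\mathcal D(m_tf_t)-f_t\mathcal Dm_t=\frac{pq}{m_t}(S_p-S_q).$$

Here $f_t$ is a bounded Lipschitz function of $\log(p/q)$, hence bounded and Lipschitz. By (1),

$$E_t(y)=c_0\int m_t(x)\big(f_t(y)-f_t(x)\big)\frac{y-x}{|y-x|^{d+\alpha}}\,dx .$$

Since $\mathcal Df_t$ is bounded, Fubini's theorem gives $\int E_t\cdot\mathcal Df_t=\int m_t\mathcal B_{f_t}$. Use $|E|^2/m\ge2E\cdot V-m|V|^2$ with $V=\eta\mathcal Df_t$, and then Theorem 4.3:

$$\int\frac{|E_t|^2}{m_t}\ge\int m_t\big(2\eta\mathcal B_{f_t}-\eta^2|\mathcal Df_t|^2\big)\ge2\eta^2\sum_i\int_{B_i}m_t\,|f_t-\bar f_t(z_i)|^2. \tag{14}$$

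Let $H_i(t)=\int_{B_i}m_t\log\big(m_t/m_t(B_i)\big)$. Direct differentiation and Taylor's formula give

$$H_i''(t)=\min_{a\in\mathbb R}\int_{B_i}m_t(f_t-a)^2,\qquad\int_0^1(1-t)H_i''(t)\,dt=\mathrm{KL}_{B_i}(p\|q).$$

Also, $\int_0^1(1-t)m_t^{-3}\,dt=1/(2pq^2)$. Multiplying (14) by $1-t$ and integrating yields

$$\tfrac12I_\alpha(p\|q)\ge2\eta^2\sum_i\mathrm{KL}_{B_i}(p\|q).\qquad∎$$

## Appendix C. The examples

**Proof of Proposition 5.1.** Take $\gamma=1$. Let $u_0,u_1$ be the densities of $Z$ and $v+Z$. The posterior probabilities of the atom $v$ under $P$ and $Q$ differ by

$$\Delta=\frac{8u_0u_1}{(u_0+3u_1)(3u_0+u_1)}\in[0,1].$$

Thus $\mathcal L_1(P\|Q)=d\int p\Delta^2$, where $p=(u_0+3u_1)/4$. Moreover,

$$\int p\Delta^2\le\int p\Delta=\int\frac{2u_0u_1}{3u_0+u_1}\le\int\sqrt{u_0u_1}.$$

If the coordinates are i.i.d. with density $w$, the last integral is $b^d$, where $b=\int\sqrt{w(t)w(t-1)}\,dt$. We have $b<1$ because a probability density cannot be periodic. Also, $\mathrm{TV}(p,q)=\frac12\mathrm{TV}(u_0,u_1)\ge\frac12(1-b^d)$.

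For isotropic stable noise, consider the slab $\Omega=\{\frac12<y\cdot v/d<\frac34\}$. On it $u_0\le u_1$, so $\Delta\ge u_0/(2u_1)$. Using $p\ge\frac34u_1$ and Cauchy–Schwarz,

$$\int p\Delta^2\ge\frac3{16}\int_\Omega\frac{u_0^2}{u_1}\ge\frac3{16}\,\frac{u_0(\Omega)^2}{u_1(\Omega)}.$$

The projection $Z\cdot v/\sqrt d$ has density $\varphi_1$. Hence both slab probabilities are of order $d^{-\alpha/2}$, with constants depending only on $\alpha$. ∎

**Proof of Proposition 5.2.** Let $P$ be the law of $(R^\alpha-\gamma^\alpha)^{1/\alpha}Z$, and let $Q$ be its translate by $Re_1$. Then $W_1(P,Q)=R$, and $p,q$ are the densities of $RZ$ and $R(Z+e_1)$. So $\mathrm{TV}(p,q)$ and $\mathrm{KL}_B(p\|q)$ are positive and independent of $R$ and $\gamma$. The scores are $-y/(\alpha R^\alpha)$ and $-(y-Re_1)/(\alpha R^\alpha)$. Thus $I_\alpha(p\|q)=\alpha^{-2}R^{2-2\alpha}$, and (2) gives the claim. ∎

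**Proof of Proposition 5.3.** Take $\gamma=1$ and $R\ge1$, and let $u$ be the noise density. Put

$$\nu(z)=(1+|z|^r)\big(u(z)+u(-z)\big),\qquad M=\int\nu,\qquad\Lambda=\sum_{n\ge0}2^{-n-1}(\nu/M)^{*n}.$$

Then $\Lambda$ is a symmetric probability measure with $\Lambda*\nu\le2M\Lambda$. Let $h_R$ be the density proportional to $e^{-|x|/R}$, and set $P=\Lambda*h_R$, identified with its density. Since $\log P$ is $1$-Lipschitz, $p\ge P\cdot\mathbb Ee^{-|Z|}$. Therefore, uniformly in $y$ and $R$,

$$\mathbb E_P\big[|Z|^r\mid Y=y\big]\le\frac{(P*\nu)(y)}{p(y)}\le\frac{2M}{\mathbb Ee^{-|Z|}}. \tag{15}$$

Fix a nonzero odd $1$-Lipschitz function $\psi$ supported in the unit ball, with $|\psi|\le\frac12$. Put $w(x)=1+\psi(x/R)$ and $Q=wP$. By symmetry $Q$ is a probability law, and $W_1(P,Q)\le\int|x|\,|P-Q|\le R$. Bayes' rule gives

$$\epsilon_Q(y)-\epsilon_P(y)=\frac{\operatorname{Cov}_P\big(w(X)-w(y),\,Z\mid Y=y\big)}{\mathbb E_P[w(X)\mid Y=y]}.$$

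The denominator is at least $\frac12$, and $|w(X)-w(Y)|\le\min(1,|Z|/R)\le(|Z|/R)^{r-1}$. Hölder's inequality and (15) give $\sup_y|\epsilon_Q-\epsilon_P|\le CR^{1-r}$, which is the required bound on the loss.

As $R\to\infty$, the laws of $Y/R$ under $P$ and $Q$ converge weakly to $h_1$ and $(1+\psi)h_1$. Their conditional laws on the unit ball also converge, to distinct limits. Total variation and relative entropy are weakly lower semicontinuous, so $\mathrm{TV}(p,q)$ and $\mathrm{KL}_B(p\|q)$ are bounded away from zero for large $R$. ∎
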